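# Exact Local Whittle Estimation with an Unknown Infinite Past

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exact local Whittle estimator of the memory parameter $d$ treats the presample values of the series as known. We show that they can be left unspecified, apart from a bound on their size. After a piecewise polynomial in frequency is projected out of the Fourier transform, the estimator has the $N(0,\frac14)$ limit for every real $d$. The unobserved past may be infinitely long, may depend on the innovations in any way, and may have size $\exp\{o(m)\}$, where $m$ is the bandwidth. We also determine how large a past can be tolerated. For pasts of size $e^{A}$ and spectral smoothness $\beta$, the minimax rate is $n^{-\beta/(2\beta+1)}+(A/n)^\beta$, and the estimator attains it. Consistent estimation is possible if and only if $A=o(n)$.

*Key words and phrases.* Fractional integration, initial conditions, leakage, long memory, minimax rate, Whittle likelihood.

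## 1. Introduction

The local Whittle estimator [12, 16] of the memory parameter $d$ has limit variance $\frac14$ for stationary and invertible series. Shimotsu and Phillips [19] obtained the same limit for all $d$ by fractionally differencing the data inside the objective function. Their exact local Whittle (ELW) theory assumes a search interval of width at most $\frac92$ and a known initial value: all presample values equal zero. The second condition is a strong one. A fractional difference of noninteger order involves the entire past of the series, and that past is not observed.

Existing extensions prescribe a mechanism for the past. Shimotsu [18] allows an unknown constant level. His two-step estimator has variance $\frac14$ for $d\in(-\frac12,2)$, or for $d\in(-\frac12,\frac74)$ if there is a polynomial trend. Abadir, Distaso and Giraitis [1] obtain variance $\frac14$ for processes with stationary differences (type I processes), over a range of $d$ that omits the half-integers. Tapers [9, 10, 20] accommodate trends but raise the variance, and wavelet estimators [13] have a variance that depends on $d$. Blevins [2] gives a recent comparison of local Whittle methods. Robinson [17] bounds the distance between type I processes and those started at zero (type II). In parametric models, Johansen and Nielsen [11] study unobserved initial values, and Hualde and Nielsen [8] study power-law trends.

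This paper treats the whole past as an infinite-dimensional nuisance parameter. Theorems 2.1 and 2.2 show that a modified ELW estimator is consistent and has the $N(0,\frac14)$ limit for all $d$, uniformly over pasts of size $\exp\{o(m)\}$. Type I and type II processes, half-integer $d$, unknown levels and power-law trends are special cases, and the user need not know which is present. The search interval may have any fixed length, and the spectral density need not be differentiable. Theorem 2.3 gives the minimax rate as a function of the size of the past, and shows that the estimator attains it.

The method rests on the observation that the effect of any past on the discrete Fourier transform (d.f.t.) is an analytic function of frequency. Polynomials on dyadic frequency bands therefore remove it with an exponentially small error. Fitting polynomials in frequency to suppress transients is the idea of the local polynomial method in system identification [4, 15]. Here the transient has a branch point at frequency zero, and the degree grows with the sample. We also use the d.f.t. identity of Phillips [14], slit domains as in singularity analysis [3], and the spectral perturbation of Giraitis, Robinson and Samarov [5].

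Our theorems concern the modified estimator, not the original one of [19]. They are asymptotic, and the numerical constants have not been optimized.

## 2. Exact local Whittle estimation with an unknown past

Let $(a)_k=a(a+1)\cdots(a+k-1)$ and $\pi_k(\theta)=(-\theta)_k/k!$, so that $\varphi_\theta(z)=(1-z)^\theta=\sum_k\pi_k(\theta)z^k$. Put $\Delta_+^\theta a_t=\sum_{k=0}^{t-1}\pi_k(\theta)a_{t-k}$. We observe $X_1,\dots,X_n$ from

$$\sum_{k=0}^\infty\pi_k(d_0)X_{t-k}=u_t,\qquad t\ge1,\tag{1}$$

where $u_t$ is covariance stationary with mean zero and spectral density $f$. The past $x=(X_0,X_{-1},\dots)$ is unobserved. The model of [19] is the case $x=0$. We define the *size* of a sequence $x=(x_s)_{s\ge0}$ by

$$|x|_\theta=\sum_{s\ge0}(s+1)^{-\theta-1}|x_s|.$$

For noninteger $d_0$, the series in (1) converges absolutely exactly when $|x|_{d_0}<\infty$. Solving (1) gives

$$X_t=\Delta_+^{-d_0}u_t+h_t,\qquad 1\le t\le n,\tag{2}$$

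with $h=-\Delta_+^{-d_0}r$ and $r_t=\sum_{s\ge0}\pi_{t+s}(d_0)X_{-s}$.

We work with (2) for a wider class of $h$. For $1\le A\le n/4$, let

$$\Omega_A=\{z\in\mathbb C:\ |z|<2,\ \operatorname{dist}(z,[1,\infty))>A/n\}.$$

Let $\mathcal H(A)$ be the set of $h\in\mathbb R^n$ for which some function $g$, analytic and bounded by $e^A$ on $\Omega_A$, satisfies $g(z)=\sum_{t=1}^nh_tz^{t-1}+O(z^n)$ at the origin. These sets increase with $A$. Proposition 3.1 shows that every past of size at most $e^A$ gives $h\in\mathcal H(A+C\log n)$.

### 2.1. The projected likelihood and estimator

Let $\lambda_j=2\pi j/n$ and $z_j=e^{i\lambda_j}$. Choose integers $m$ and $q\le m/16$. Let $l_n\ge3$ be the largest integer with $m2^{-l_n}\ge2q$, and form the bands

$$J_l=\{j:\ m2^{-l}<j\le m2^{1-l}\},\quad 1\le l\le l_n,\qquad J=\bigcup_lJ_l.$$

Let $\Pi_l$ be the orthogonal projection of $\mathbb C^{J_l}$ onto the orthogonal complement of the polynomials in $j$ of degree less than $q$. Put $\Pi=\bigoplus_l\Pi_l$ and $N=\operatorname{tr}\Pi$. The d.f.t. of a sequence $a$ is the vector

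$$Fa=\Big((2\pi n)^{-1/2}\sum_{t=1}^na_tz_j^t\Big)_{j\in J}.$$

With $\ell_j=\log|1-z_j|$ and $\bar\ell=N^{-1}\sum_j\Pi_{jj}\ell_j$, define

$$R(d)=\log\big(N^{-1}\|\Pi F\Delta_+^dX\|^2\big)-2d\,\bar\ell,\qquad \widehat d\in\arg\min_{d\in[\Delta_1,\Delta_2]}R(d).\tag{3}$$

Here $\Delta_1<\Delta_2$ are arbitrary real numbers, and we write $\bar\Delta=\max\{|\Delta_1|,|\Delta_2|\}$.

If $\Pi$ is replaced by the identity on all $m$ frequencies, and $\ell_j$ by $\log\lambda_j$, then (3) is the concentrated ELW objective function. The projection profiles out one polynomial in each band. The weights $\Pi_{jj}$ in the Jacobian term keep the score centered.

### 2.2. Consistency

**Assumption 1.** $f(\lambda)\to G_0\in(0,\infty)$ as $\lambda\to0$.

**Assumption 2.** $u_t=\sum_{j\in\mathbb Z}c_j\varepsilon_{t-j}$ with $\sum c_j^2<\infty$. The $\varepsilon_t$ are adapted to a filtration $\mathcal F_t$, with $E(\varepsilon_t|\mathcal F_{t-1})=0$ and $E(\varepsilon_t^2|\mathcal F_{t-1})=1$. The $\varepsilon_t^2$ are uniformly integrable.

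**Assumption 3.** $\Pr\{h\in\mathcal H(A_n)\}\to1$ for a sequence $A_n\ge\log n$.

**Assumption 4.** $20(1+\bar\Delta)A_n\le q\le m/16$ and $m/n\to0$.

The vector $h$ may be random, and its joint law with $u$ is unrestricted. Both $d_0$ and the law of $h$ may change with $n$, so the conclusions below are uniform in them.

**Theorem 2.1.** *Let $X_t$ satisfy (2) with $d_0\in[\Delta_1,\Delta_2]$. Under Assumptions 1–4, $\widehat d-d_0\to_p0$.*

### 2.3. Asymptotic normality

**Assumption 1′.** $f(\lambda)=G_0+O(|\lambda|^\beta)$ as $\lambda\to0$, for some $\beta>0$ and $G_0\in(0,\infty)$.

**Assumption 2′.** Assumption 2 holds, and $E(\varepsilon_t^4|\mathcal F_{t-1})\le\mu_4$ for a constant $\mu_4$.

The following quantities depend only on $(n,m,q)$:

$$\nu_j=\ell_j-\bar\ell,\qquad \Lambda=\operatorname{diag}(\nu_j+i\lambda_j/2),\qquad B=\Pi\Lambda+\Lambda^*\Pi,$$

$$\tau_n=\sum_j\Pi_{jj}\nu_j^2,\qquad \sigma_n=\frac{(\operatorname{tr}B^2)^{1/2}}{4\tau_n}.$$

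**Theorem 2.2.** *Let $X_t$ satisfy (2) with $d_0\in[\Delta_1,\Delta_2]$, and let Assumptions 1′, 2′, 3 and 4 hold.*

(a) $\widehat d-d_0=O_p\big(m^{-1/2}+(m/n)^\beta\big)$.

(b) *If $m^{1+2\beta}/n^{2\beta}\to0$ and $d_0$ stays in a compact subset of $(\Delta_1,\Delta_2)$, then $(\widehat d-d_0)/\sigma_n\to_dN(0,1)$. If also $q=o(m)$, then*

$$m^{1/2}(\widehat d-d_0)\to_dN(0,\tfrac14).$$

**Remark 1.** Whenever $\log n\le A_n=o(m)$, the choice $q=\lceil(mA_n)^{1/2}\rceil$ satisfies the conditions on $q$. If $\log n=o(m)$, the single choice $q=\lceil(m\log n)^{1/2}\rceil$ covers every past of size polynomial in $n$. In particular, the hypotheses of Theorems 2.1 and 2.2 of [19] imply those of the corresponding theorems here, with $h=0$ and this $q$.

**Remark 2.** Let $D^\theta=\operatorname{diag}((1-z_j)^\theta)$. By Lemma 5.2, both theorems remain true if $F\Delta_+^dX$ in (3) is replaced by $D^dFX$. This version requires only one Fourier transform of the data.

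### 2.4. The largest admissible past

Fix $\beta>0$. Let $\mathcal M_n(A)$ consist of all models (1) in which:

- $d_0\in[\Delta_1,\Delta_2]$;
- $u_t$ is Gaussian, $\frac12\le f(0)\le2$, and $|f(\lambda)-f(0)|\le|\lambda|^\beta$ on $[-\pi,\pi]$;
- the past is random or fixed, with $|x|_{d_0}\le e^A$ almost surely.

**Theorem 2.3.** *Let $0\le A_n\le n$ and $r_n=n^{-\beta/(2\beta+1)}+(A_n/n)^\beta$.*

(a) *Suppose $A_n=o(n)$. Take $q=\lceil20(1+\bar\Delta)(A_n+n^{2\beta/(2\beta+1)})\rceil$ and $m=16q$. Then*

$$\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{\mathcal M_n(A_n)}\Pr(|\widehat d-d_0|>Mr_n)=0.$$

(b) *There is $c>0$ such that, with the infimum taken over all estimators,*

$$\liminf_{n\to\infty}\inf_{\widetilde d}\sup_{\mathcal M_n(A_n)}\Pr(|\widetilde d-d_0|\ge cr_n)\ge\tfrac14.$$

(c) *Suppose $A_n=an$ with $a\in(0,1]$. There are two pairs $(d_0,f)$, free of $n$ and with different values of $d_0$, and corresponding models in $\mathcal M_n(A_n)$, such that the total variation distance between the two laws of $(X_1,\dots,X_n)$ tends to zero.*

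Thus an unknown past leaves the usual rate $n^{-\beta/(2\beta+1)}$ intact if and only if $A_n=O(n^{2\beta/(2\beta+1)})$. It permits consistent estimation if and only if $A_n=o(n)$.

**Remark 3.** The lower bound uses only initial values, with no trend. Lemma 5.7 shows that a past of size $C^p$ can imitate any sinusoid of frequency up to a constant times $p/n$. Even pasts of polynomial size can therefore alter an unbounded number of d.f.t. ordinates at will. This distinguishes the problem from that of an unknown mean or a trend of fixed degree.

## 3. Examples

**Proposition 3.1.** *Let $\theta,\theta'$ range over a bounded set, let $k\ge0$ be a fixed integer, and let $0\le A=o(n)$. There is a constant $C$ such that, for large $n$, the following belong to $\mathcal H(A+C\log n)$:*

(a) *$\Delta_+^{\theta'}r$, where $r_t=\sum_{s\ge0}\pi_{t+s}(\theta)x_s$ and $|x|_\theta\le e^A$;*

(b) *$t^k\int_{[0,1]}y^{t-1}d\mu(y)$, where $\mu$ is a signed measure of total variation at most $e^A$.*

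Part (a) verifies Assumption 3 for model (1). Since $\mathcal H(A)+\mathcal H(A)\subset\mathcal H(A+1)$, finitely many such terms can be added. The next examples satisfy Assumption 3 with $A_n=C\log n$.

**Example 1 (levels and trends).** Part (b) covers polynomials and geometric transients. It also covers every real power $t^\gamma$, because $t^{-a}=\Gamma(a)^{-1}\int_0^1y^{t-1}(-\log y)^{a-1}dy$ for $a>0$. The exponents need not be known.

**Example 2 (type I processes).** Let $X_t=(1-L)^{-d_0}u_t$ be stationary, where $L$ is the lag operator and $d_0<\frac12$.

- If $d_0=0$, then $h=0$.
- If $d_0<0$, then $h_t=\sum_s\pi_{t+s}(-d_0)u_{-s}$, and $E|(u_{-s})|_{-d_0}<\infty$.
- If $0<d_0<\frac12$, then $X_t$ solves (1), and $E|x|_{d_0}<\infty$.

Part (a) applies in the last two cases. For $d_0\ge\frac12$, a type I process is one for which $Z=(1-L)^kX$ is of the form just described, for some integer $k$. Then $X$ equals $\Delta_+^{-k}Z$ plus a polynomial, and (a) and (b) apply. So the theorems hold for the alternative definition left untreated in Remark 4 of [19], at every $d_0$.

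## 4. Proofs

The letters $C$ and $c$ denote positive constants, and $n$ is large. We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_p$ for Schatten norms. Thus $\|\cdot\|_1$ is the trace norm and $\|\cdot\|_2$ is the Frobenius norm. A subscript $l$ denotes restriction to $J_l$.

### 4.1. Proof of consistency

Put $\theta=d-d_0$, $\widehat\theta=\widehat d-d_0$, $\Theta=[\Delta_1-d_0,\Delta_2-d_0]$ and $w=Fu$. Define

$$\widehat S(\theta)=\exp\{R(d_0+\theta)+2d_0\bar\ell\},\qquad S(\theta)=N^{-1}\|\Pi e^{\theta\Lambda}w\|^2.$$

Then $\widehat\theta$ minimizes $\widehat S$ over $\Theta$. Since $1-z_j=\exp\{\ell_j+i(\lambda_j-\pi)/2\}$, we have $D^\theta=e^{\theta\bar\ell-i\pi\theta/2}e^{\theta\Lambda}$. Also $|\bar\ell|\le\log n$ and $|\theta|\le2\bar\Delta$. Lemma 5.2 therefore gives

$$\sup_\Theta|\widehat S^{1/2}-S^{1/2}|=O_p(n^{-4}).$$

Lemma 5.5(a) with $W=\Pi$ gives $S(0)\to_pG_0$. Hence

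$$S(\widehat\theta)\le\inf_\Theta S+O_p(n^{-4}).\tag{4}$$

The function $S$ involves neither $d_0$ nor $h$.

Fix $\rho>0$ and an integer $k\ge3$. Let $\sum'$ denote summation over the $j$ in the first $\min\{k,l_n\}$ bands, and let $S_k\le S$ be the contribution of these bands to $S$. Put

$$s_k(\theta)=N^{-1}{\sum}'\Pi_{jj}e^{2\theta\nu_j}.$$

By Lemma 5.3(b), $\Lambda$ is bounded on these bands. Lemma 5.5(a) then gives $S_k(\theta)-G_0s_k(\theta)\to_p0$ for each $\theta$. The convergence is uniform on $|\theta|\le2\bar\Delta$, because the derivative of this difference is bounded by $C_k(1+N^{-1}\|w\|^2)=O_p(1)$.

Let $\chi(y)=e^y-1-y\ge0$. We have $\sum_j\Pi_{jj}(1+2\theta\nu_j)=N$. By Lemma 5.3(a) and (b), the omitted bands contribute at most $CNk2^{-k}$ in absolute value to this sum. The same lemma provides one band, $J_1$ or $J_3$, on which $|\nu_j|\ge\frac14$ and $\operatorname{tr}\Pi_l\ge N/20$. Therefore, for $\rho\le|\theta|\le2\bar\Delta$,

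$$s_k(\theta)\ge1-Ck2^{-k}+N^{-1}{\sum}'\Pi_{jj}\chi(2\theta\nu_j)\ge1-Ck2^{-k}+\tfrac1{20}\min\{\chi(\rho/2),\chi(-\rho/2)\}.$$

Choose $k$ so that the right side exceeds $1$. With probability tending to one, the infimum of $S$ over this range then exceeds $S(0)$ by a fixed positive amount. By (4), $\Pr(|\widehat\theta|\ge\rho)\to0$. ∎

### 4.2. Proof of asymptotic normality

Differentiation gives

$$S'(0)=N^{-1}w^*Bw,\qquad S''(0)=N^{-1}w^*(\Lambda^{*2}\Pi+2\Lambda^*\Pi\Lambda+\Pi\Lambda^2)w.$$

The matrix in $S''(0)$ has trace $4\tau_n$, and its $l$th block has norm at most $Cl^2$. Its Frobenius norm is thus $O(m^{1/2})$, and Lemma 5.5(a) gives

$$S''(0)=H_n+o_p(1),\qquad H_n=4G_0\tau_n/N\asymp1.$$

By Lemma 5.3(b),

$$\sup_{|\theta|\le1/4}|S'''(\theta)|\le Cm^{-1}\sum_ll^32^{l/2}\|w_l\|^2.$$

The right side has bounded expectation, since $E\|w_l\|^2\le Cm2^{-l}$ by Lemma 5.4(a). So for any random $\theta\to_p0$,

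$$S(\theta)-S(0)=S'(0)\theta+\tfrac12\{H_n+o_p(1)\}\theta^2.\tag{5}$$

The matrix $B$ is block diagonal, and $\operatorname{tr}B=2\sum_j\Pi_{jj}\nu_j=0$. Put $b_n=(m/n)^\beta+n^{-1}\log n$. Applying Lemma 5.4(b) in each band gives

$$|Ew^*Bw|\le C\sum_l\|B_l\|\,|J_l|\,b_n\le Cmb_n.\tag{6}$$

Lemma 5.5(b) gives $\operatorname{var}(w^*Bw)\le Cm$. Since $n^{-1}\log n=o(m^{-1/2})$, it follows that

$$S'(0)=O_p\big(m^{-1/2}+(m/n)^\beta\big).$$

By (4), (5) and Theorem 2.1,

$$\tfrac12\{H_n+o_p(1)\}\widehat\theta^2\le|S'(0)||\widehat\theta|+O_p(n^{-4}).$$

This proves (a).

For (b), let $\theta^\circ=-S'(0)/H_n$. Both $\theta^\circ$ and $\widehat\theta$ are $O_p(m^{-1/2})$, and $\theta^\circ\in\Theta$ with probability tending to one. By (4) and (5),

$$\tfrac12H_n(\widehat\theta-\theta^\circ)^2=S(\widehat\theta)-S(\theta^\circ)+o_p(m^{-1})\le o_p(m^{-1}).$$

Lemma 5.3(c) gives $\sigma_n\asymp m^{-1/2}$, so

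$$\frac{\widehat\theta}{\sigma_n}=-\frac{w^*Bw}{G_0\|B\|_2}+o_p(1).$$

The mean in (6) is now $o(m^{1/2})$, and $\|B\|\le C\log m=o(\|B\|_2)$. Lemma 5.5(c) gives the $N(0,1)$ limit. If $q=o(m)$, Lemma 5.3(d) gives $m\sigma_n^2\to\frac14$. ∎

### 4.3. Proof of Proposition 3.1

It suffices to bound a generating function by $n^Ce^A$ on $\Omega_1$. On that set,

$$|\varphi_{\theta'}(z)|\le n^{|\theta'|},\qquad |1-yz|\ge\frac1{4n}\quad(0\le y\le1).\tag{7}$$

The second inequality follows by treating $y\ge\frac14$ and $y<\frac14$ separately.

In (a), the generating function is $\varphi_{\theta'}\sum_sx_sT_{s+1}\varphi_\theta$, where $T_s$ is the tail operator of Lemma 5.1. Lemma 5.6 gives uniform convergence and the required bound. In (b), the generating function is $\int P_k(yz)(1-yz)^{-k-1}d\mu(y)$ for a fixed polynomial $P_k$, and (7) applies. ∎

### 4.4. Proof of the minimax theorem

*Part (a).* By Proposition 3.1, Assumptions 3 and 4 hold with $A_n+n^{2\beta/(2\beta+1)}$ in place of $A_n$. A stationary Gaussian process with a spectral density has a representation satisfying Assumption 2′.

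Lemma 5.4 and Lemma 5.5(b) hold uniformly over the class. By Chebyshev's inequality, so does Lemma 5.5(a). The proofs of Theorems 2.1 and 2.2(a) use nothing else about $u$, apart from $E|u_t|\le C$. Hence the bound in Theorem 2.2(a) is uniform, and it is $O(r_n)$.

*Parts (b) and (c).* We construct two models whose memory parameters differ by $\kappa\ge cr_n$ and whose sample laws are within $\frac12$ in total variation. Under one of them, any estimator errs by at least $\kappa/2$ with probability at least $\frac14$.

We use the following consequence of Pinsker's inequality. For centered Gaussian laws,

$$d_{TV}\{N(0,\Sigma),N(0,\widetilde\Sigma)\}\le C\|\Sigma^{-1/2}\widetilde\Sigma\Sigma^{-1/2}-I\|_2.\tag{8}$$

Fix a noninteger $d\in(\Delta_1,\Delta_2)$. For $\delta\in(0,1]$, put $\kappa=c_1\delta^\beta$, $d_1=d-\kappa$ and

$$f_1(\lambda)=\max\{|1-e^{i\lambda}|,|1-e^{i\delta}|\}^{-2\kappa}.$$

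Take $c_1\le\min\{\frac18,\frac\beta4\}$ so small that $f_1(0)\le2$ for all $\delta$, and that $[d-c_1,d]$ lies in $[\Delta_1,\Delta_2]$ and contains no integer. Then $f_1\ge\frac12$, and

$$|f_1(\lambda)-f_1(0)|\le4\kappa\log^+(|\lambda|/\delta)\le|\lambda|^\beta.$$

So $f_1$ is admissible.

Let $u^1$ and $b$ be independent centered stationary Gaussian processes with spectral densities $f_1$ and $f_b=|1-e^{i\lambda}|^{-2\kappa}-f_1$. The latter vanishes outside $[-\delta,\delta]$. The process $e=(1-L)^\kappa(u^1+b)$ is white noise with spectral density $1$, and

$$u^1_t+b_t=\sum_{k\ge0}\pi_k(-\kappa)e_{t-k},\qquad 0\le\pi_k(-\kappa)\le C\kappa k^{\kappa-1}\quad(k\ge1).\tag{9}$$

The first model has parameter $d$ and innovations $e$. The second has parameter $d_1$ and innovations $u^1$. It remains to choose $\delta$ and the two pasts.

*Case 1: $A_n<n^{2\beta/(2\beta+1)}$.* Take $\delta=n^{-1/(2\beta+1)}$ and set both pasts to zero. After applying $\Delta_+^{d_1}$, the two samples become $\Delta_+^{-\kappa}e$ and $u^1$. By (9),

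$$\operatorname{cov}(\Delta_+^{-\kappa}e)-\operatorname{cov}(u^1)=\operatorname{cov}(b)-\Gamma,$$

where $\Gamma$ is the covariance matrix of $(\sum_{k\ge t}\pi_k(-\kappa)e_{t-k})_{t\le n}$. We have

$$\|\Gamma\|_2\le\operatorname{tr}\Gamma\le C\kappa^2n^{2\kappa}\log n\to0.$$

On $[-\delta,\delta]$, $f_b(\lambda)\le2\{(\delta/|\lambda|)^{2\kappa}-1\}$. Hence

$$\|\operatorname{cov}(b)\|_2^2\le2\pi n\int f_b^2\le Cn\delta\kappa^2=Cc_1^2.$$

Since $\operatorname{cov}(u^1)\ge\pi I$, (8) makes the distance less than $\frac12$ when $c_1$ is small.

*Case 2: $A_n\ge n^{2\beta/(2\beta+1)}$.* Take $K$ from Lemma 5.7 for the set $[d-c_1,d]$. Put $\delta=c_2A_n/n$ and $p=\lceil Kc_2A_n\rceil$, with $c_2$ small. Let $T=n^6$, and define

$$X_t=\sum_{k=0}^{t+T}\pi_k(-d)e_{t-k}\quad(t\ge-T),\qquad X_t=0\quad(t<-T).$$

This process solves (1) with $(d,e)$. Its past has expected size at most $n^C$, whether measured at $d$ or at $d_1$. By (9),

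$$\sum_{k\ge0}\pi_k(d_1)X_{t-k}=u_t^1+b_t-\eta_t,\qquad E\eta_t^2\le CT^{2\kappa-1}\le Cn^{-4}\quad(t\ge1).$$

Write $b_t=\int_{-\delta}^\delta e^{it\lambda}dZ_b(\lambda)$. With $v_s(\lambda)$ from Lemma 5.7 at $d_1$, put $v_s=\operatorname{Re}\int v_s(\lambda)dZ_b(\lambda)$. Then

$$\eta_t'=b_t-\sum_s\pi_{t+s}(d_1)v_s$$

satisfies $E\eta_t'^2\le Ce^{-2p}\le Cn^{-4}$ for $t\le n$. Also $E|v|_{d_1}\le C(p+1)C^p\le e^{A_n/2}$ when $c_2$ is small.

Let $\widetilde X$ solve (1) with $(d_1,u^1)$ and the past $\widetilde X_{-s}=X_{-s}-v_s$. Then $\Delta_+^{d_1}(X-\widetilde X)=\eta'-\eta$.

The vectors $Y=\Delta_+^dX$ and $\widetilde Y=\Delta_+^d\widetilde X$ in $\mathbb R^n$ are centered Gaussian. The past of $X$ is independent of $e_1,\dots,e_n$, so $\Sigma=\operatorname{cov}(Y)\ge2\pi I$. Since $\|\Delta_+^\kappa\|\le\sum_k|\pi_k(\kappa)|=2$, we have $E\|Y-\widetilde Y\|^2\le Cn^{-3}$. By the Cauchy–Schwarz inequality, the right side of (8) is $O(n^{1/2}n^{-3/2})=o(1)$.

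By Markov's inequality, each past has size at most $e^{A_n}$ with probability tending to one. Replace it by zero on the complementary event. This puts both models in $\mathcal M_n(A_n)$ and changes the sample laws by $o(1)$.

In both cases $\kappa\ge cr_n$, which proves (b). If $A_n=an$, Case 2 applies and $\delta$, $d_1$ and $f_1$ do not depend on $n$. This proves (c). ∎

## 5. Technical lemmas

Lemmas 5.2–5.5 are stated under Assumptions 1, 2 and 4, with $A=A_n\ge\log n$.

**Lemma 5.1.** *Let $1\le A\le n/4$. Let $g(z)=\sum g_kz^k$ be analytic on $\Omega_A$, with $|g|\le M$ there. For $s\ge1$ the function*

$$T_sg(z)=z^{-s}\Big(g(z)-\sum_{k<s}g_kz^k\Big)$$

*is analytic on $\Omega_A$. For $s\le n$ it satisfies $|T_sg|\le(n+1)e^{4A}M$.*

*Proof.* The singularity at zero is removable. Put $r=1-2A/n$. The closed disc of radius $r$ lies in $\Omega_A$, so $|g_k|\le Mr^{-k}$. For $z\in\Omega_A$ with $|z|\ge r$, this gives $|T_sg(z)|\le(s+1)Mr^{-s}$. The maximum principle extends the bound to $|z|\le r$. Finally, $r^{-n}\le e^{4A}$. ∎

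**Lemma 5.2.** *Let $X$ satisfy (2) with $h\in\mathcal H(A)$, and let $d,d_0\in[\Delta_1,\Delta_2]$. Then*

$$\|\Pi(F\Delta_+^dX-D^{d-d_0}Fu)\|\le Cn^{-4-2\bar\Delta}\Big(1+n^{-1}\sum_{t=1}^n|u_t|\Big).$$

*The same bound holds with $D^dFX$ in place of $F\Delta_+^dX$.*

*Proof.* We first show that any $\psi$ analytic and bounded on $\Omega_A$ satisfies

$$\|\Pi(\psi(z_j))_{j\in J}\|\le2^{1-q}m^{1/2}\sup_{\Omega_A}|\psi|.\tag{10}$$

Fix a band and put $a=m2^{-l}\ge2q$. For $|\zeta-3a/2|\le a$, let $z=e^{2\pi i\zeta/n}$. When $m\le n/10$, we have $\frac12<|z|<2$ and $\pi a/n\le\arg z\le\pi/4$. Thus $\operatorname{Im}z\ge a/n>A/n$, and $z\in\Omega_A$.

The band lies in the concentric disc of half the radius. On the band, therefore, the Taylor polynomial of $\zeta\mapsto\psi(e^{2\pi i\zeta/n})$ of degree $q-1$ has error at most $2^{1-q}\sup|\psi|$. Since $\Pi_l$ annihilates this polynomial, (10) follows.

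Let $g$ be the function associated with $h$, and let $\theta=d-d_0$. Using $z_j^n=1$, we obtain

$$\sum_{t=1}^nz_j^t\Delta_+^dh_t=z_j\{\varphi_dg-T_n(\varphi_dg)\}(z_j),$$

$$\sum_{t=1}^nz_j^t\Delta_+^\theta u_t=\varphi_\theta(z_j)\sum_{s=1}^nu_sz_j^s-z_j\sum_{s=1}^nu_s\,T_{n-s+1}\varphi_\theta(z_j).$$

Hence the $j$th entry of $F\Delta_+^dX-D^\theta Fu$ is $(2\pi n)^{-1/2}\psi(z_j)$ for a function $\psi$ analytic on $\Omega_A$. By Lemma 5.1, (7) and $n\le e^A$,

$$|\psi|\le Ce^{(6+2\bar\Delta)A}\Big(1+n^{-1}\sum_t|u_t|\Big).$$

Now apply (10), with $2^{-q}\le e^{-10(1+\bar\Delta)A}$.

For $D^dFX$, use the two identities with $d=0$ and $\theta=-d_0$, and multiply them by $\varphi_d(z_j)$. The resulting $\psi$ obeys the same bound. ∎

**Lemma 5.3.**

(a) *$|J_l|\le2^{1-l}m$, $N\le m$, and $\operatorname{tr}\Pi_l\ge m/20$ for $l=1,3$.*

(b) *$|\nu_j|\le l\log2+C$ on $J_l$. Moreover, $|\nu_j|\ge\frac14$ throughout $J_1$ or throughout $J_3$.*

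(c) *$\|B_l\|\le Cl$, $\tau_n\asymp m$ and $\|B\|_2^2\asymp m$.*

(d) *If $q=o(m)$, then $\tau_n\sim m$ and $\|B\|_2^2\sim4m$.*

*Proof.* Part (a) follows from $\big||J_l|-m2^{-l}\big|\le1$ and $\operatorname{tr}\Pi_l=|J_l|-q$.

Uniformly in $j$, $\ell_j-\ell_m=\log(j/m)+o(1)$. With (a), this gives $|\bar\ell-\ell_m|\le C$ and the first claim in (b). Every $\ell_j$ on $J_1$ exceeds every $\ell_j$ on $J_3$ by more than $\frac12$, which gives the second claim.

The upper bounds in (c), and the lower bound on $\tau_n$, follow from (a) and (b). For the lower bound on $\|B\|_2$, note that

$$2\tau_n=\sum_jB_{jj}\nu_j\le\|B\|_2\Big(\sum_j\nu_j^2\Big)^{1/2}\le Cm^{1/2}\|B\|_2.$$

For (d), put $P=I-\Pi$. Here $l_n\to\infty$ and $q\le m2^{-l_n}$, so

$$\sum_jP_{jj}\{1+\log^2(j/m)\}\le Cql_n^3=o(m).$$

Fewer than $4q$ frequencies are missing from $J$. Since $\int_0^1\log y\,dy=-1$ and $\int_0^1\log^2y\,dy=2$, we obtain $N\sim m$, $\bar\ell-\ell_m\to-1$ and $\tau_n\sim\sum_j\nu_j^2\sim m$. Finally, $B=2\operatorname{diag}(\nu_j)-P\Lambda-\Lambda^*P$, and $\|P\Lambda\|_2^2=\sum_jP_{jj}|\Lambda_{jj}|^2=o(m)$. ∎

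**Lemma 5.4.** *Let $V$ be the covariance matrix of the real vector $y=(\operatorname{Re}w,\operatorname{Im}w)$.*

(a) $\|V-\frac12G_0I\|\to0$.

(b) *Under Assumption 1′, $\|V_l-\frac12G_0I\|_1\le C|J_l|b_n$, where $b_n=(m/n)^\beta+n^{-1}\log n$.*

*Proof.* Write $y=\Phi(u_1,\dots,u_n)'$, so that $\Phi\Phi'=I/(4\pi)$. Let $a(\lambda)=\Phi(e^{it\lambda})_{t\le n}$. Then $\int_{-\pi}^\pi aa^*=\frac12I$, and

$$V-\tfrac12G_0I=\int_{-\pi}^\pi\{f(\lambda)-G_0\}a(\lambda)a(\lambda)^*d\lambda.$$

The two coordinates belonging to $j$ contribute $\frac12\{K_n(\lambda-\lambda_j)+K_n(\lambda+\lambda_j)\}$ to $\|a(\lambda)\|^2$. Here $K_n$ is the Fejér kernel, which has integral one and satisfies $K_n(\lambda)\le C\min\{n,(n\lambda^2)^{-1}\}$ on $[-\pi,\pi]$.

For (a), fix $\delta>0$. The integral over $|\lambda|\le\delta$ has norm at most $\frac12\sup_{|\lambda|\le\delta}|f-G_0|$. The remainder has trace norm at most $C_\delta m/n$. Let $n\to\infty$ and then $\delta\to0$.

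For (b), the trace norm is at most $\sum_{j\in J_l}\int|f(\lambda)-G_0|K_n(\lambda-\lambda_j)d\lambda$. Outside a fixed neighborhood of zero, each integral is $O(1/n)$. Inside it, use

$$|f(\lambda)-G_0|\le C(\lambda_j^\beta+|\lambda-\lambda_j|^\beta),\qquad \int_{-\pi}^\pi|\lambda|^\beta K_n(\lambda)d\lambda\le C(n^{-\beta}+n^{-1}\log n).\qquad∎$$

**Lemma 5.5.** *Let $W=W_n$ be nonrandom and Hermitian, and put $Q=w^*Ww$.*

(a) *If $\|W\|_2=O(m^{1/2})$, then $Q=G_0\operatorname{tr}W+o_p(m)$.*

(b) *Under Assumption 2′, $\operatorname{var}Q\le C\|W\|_2^2$.*

(c) *Under Assumption 2′, if $\|W\|=o(\|W\|_2)$, then $(Q-EQ)/(G_0\|W\|_2)\to_dN(0,1)$.*

*Proof.* Write $Q=y'\widetilde Wy$, where $\widetilde W$ is real symmetric and has the eigenvalues of $W$, each twice. Write $y=\sum_sU_s\varepsilon_s=U\varepsilon$, so that $UU'=V$. Put $M=U'\widetilde WU$. By Lemma 5.4(a),

$$\|M\|_1\le C\|W\|_1,\qquad\|M\|\le C\|W\|,\qquad2\|M\|_2^2=G_0^2\|W\|_2^2\{1+o(1)\}.$$

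We have

$$Q-EQ=\sum_sM_{ss}(\varepsilon_s^2-1)+2\sum_t\varepsilon_t\xi_t,\qquad\xi_t=\sum_{s<t}M_{st}\varepsilon_s.\tag{11}$$

The last term has variance $2\sum_{s\ne t}M_{st}^2$.

(a) Here $\|W\|_1=O(m)$, so $EQ=\operatorname{tr}(\widetilde WV)=G_0\operatorname{tr}W+o(m)$. Truncate $\varepsilon_s^2$ at a level $T$ and center both parts conditionally. The first sum in (11) then has $L^1$ norm at most

$$T\|M\|_2+2\|M\|_1\sup_sE\big[\varepsilon_s^2\,1\{\varepsilon_s^2>T\}\big].$$

Divide by $m$, and let $n\to\infty$ and then $T\to\infty$.

(b) The first sum in (11) has variance at most $\mu_4\sum_sM_{ss}^2$. The same calculation gives $\operatorname{var}(\varepsilon'H\varepsilon)\le C\|H\|_2^2$ for every finite symmetric matrix $H$.

(c) We have $U_s=\Phi(c_{t-s})_{t\le n}$. The columns of $\Phi$ have norm at most $(m/n)^{1/2}$, and $\|\Phi\|\le1$. Thus, for every $k$,

$$\sup_s\|U_s\|\le(m/n)^{1/2}\sum_{|j|\le k}|c_j|+\Big(\sum_{|j|>k}c_j^2\Big)^{1/2}.$$

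So $\sup_s\|U_s\|\to0$, and

$$\sum_sM_{ss}^2\le\sup_s\|U_s\|^2\,\|\widetilde WU\|_2^2=o(\|W\|_2^2).$$

We may therefore delete the diagonal of $M$. We may also restrict $M$ to a finite index set that carries all but a vanishing fraction of $\|M\|_2^2$. After these changes we still have $\|M\|=o(\|M\|_2)$.

Write $M=Z+Z'$ with $Z$ strictly lower triangular. We need the Schatten-norm bound for triangular truncation (cf. [6]), which has a short proof in this case. Put $Y=Z-Z'$. Then $\operatorname{tr}(M+Y)^4=16\operatorname{tr}Z^4=0$. In the expansion, the terms of odd degree in $Y$ have zero trace. Hölder's inequality then gives $\|Y\|_4^4\le6\|M\|_4^2\|Y\|_4^2$, and hence $\|Z\|_4\le2\|M\|_4$.

The conditional variance of the martingale $\sum_t\varepsilon_t\xi_t$ is $\sum_t\xi_t^2=\varepsilon'Z'Z\varepsilon$. Its mean is $\frac12\|M\|_2^2$. By (b), its variance is at most

$$C\|Z\|_4^4\le C\|M\|^2\|M\|_2^2=o(\|M\|_2^4).$$

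Burkholder's inequality gives

$$\sum_tE(\varepsilon_t\xi_t)^4\le C\sum_t\Big(\sum_sM_{st}^2\Big)^2\le C\|M\|^2\|M\|_2^2=o(\|M\|_2^4).$$

A martingale difference array has a standard normal limit if its conditional variances sum to $1+o_p(1)$ and its fourth moments sum to $o(1)$ ([7], Corollary 3.1). This proves (c). ∎

**Lemma 5.6.** *Uniformly for $\theta$ in a bounded set, $s\ge1$ and $z\in\Omega_1$,*

$$|T_s\varphi_\theta(z)|\le n^Cs^{-\theta-1}.$$

*Proof.* For $s\le n$, apply Lemma 5.1 with $A=1$, together with (7). Now let $s>n$, and recall that $|\pi_s(\theta)|\le Cs^{-\theta-1}$.

Suppose $\theta>-1$. For $k\ge s$, the beta integral gives

$$\pi_k(\theta)=\gamma_\theta\int_0^1y^{k-\theta-1}(1-y)^\theta dy,\qquad\gamma_\theta=-\frac{\sin\pi\theta}{\pi}.$$

Summing over $k$ and continuing analytically,

$$T_s\varphi_\theta(z)=\gamma_\theta\int_0^1\frac{y^{s-\theta-1}(1-y)^\theta}{1-yz}\,dy.$$

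By (7), $|T_s\varphi_\theta|\le4n|\pi_s(\theta)|$. Smaller values of $\theta$ follow by induction from the identity $(1-z)T_s\varphi_{\theta-1}=T_s\varphi_\theta+\pi_{s-1}(\theta-1)$. ∎

**Lemma 5.7.** *Let $\mathcal D$ be a compact set containing no integer. There are an integer $K$ and a constant $C$ with the following property. For $d\in\mathcal D$, integers $1\le p\le n$, and $|\lambda|\le p/(Kn)$, there is a complex sequence $v(\lambda)$ such that*

$$|v(\lambda)|_d\le C^p,\qquad\max_{1\le t\le n}\Big|e^{it\lambda}-\sum_s\pi_{t+s}(d)v_s(\lambda)\Big|\le e^{-p}.$$

*It is continuous in $\lambda$ and is supported on $p+1$ indices that do not depend on $\lambda$.*

*Proof.* Uniformly on $\mathcal D$, we have $|\pi_s(d)|\ge c(s+1)^{-d-1}$ and $c2^{-k}\le|(d+1)_k|/k!\le C2^k$. The Chu–Vandermonde identity gives

$$\frac{\pi_{t+s}(d)}{\pi_s(d)}=\frac{(s-d)_t}{(s+1)_t}=\sum_{k=0}^t(-1)^k\binom tk\frac{(d+1)_k}{(s+1)_k}.\tag{12}$$

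Put $n_1=Kn$. Take the nodes $s_r=n_1+r\lfloor n_1/p\rfloor$, $0\le r\le p$, which lie in $[n_1,2n_1]$. Let $\mathcal L_r$ be their Lagrange basis polynomials. Define

$$y_k=\frac{(1-e^{i\lambda})^k}{(d+1)_k},\qquad\Psi(s)=\frac1s+\sum_{k=1}^py_k(s+1)_{k-1},$$

$$\alpha_r=\frac1{2\pi i}\oint_{|s|=2n_1}\mathcal L_r(s)\frac{(s_r+1)_p}{(s+1)_p}\Psi(s)\,ds.$$

For $0\le k\le p$, the ratio $(s+1)_p/(s+1)_k$ is a polynomial of degree at most $p$, so interpolation reproduces it. Hence

$$\sum_r\frac{\alpha_r}{(s_r+1)_k}=\frac1{2\pi i}\oint\frac{\Psi(s)}{(s+1)_k}ds=y_k,\qquad0\le k\le p.\tag{13}$$

The last equality is read off from the coefficient of $1/s$ at infinity.

The nodes are at least $n_1/(2p)$ apart. On the circle of integration, therefore,

$$\sum_r|\mathcal L_r(s)|\le\frac{(16p)^p}{p!}\le(16e)^p,\qquad\Big|\frac{(s_r+1)_p}{(s+1)_p}\Big|\le3^p,$$

$$2n_1|\Psi(s)|\le C\sum_{k\ge0}\frac{(6n_1|\lambda|)^k}{k!}\le Ce^{6p}.$$

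Thus $\sum_r|\alpha_r|\le C_1^p$, with $C_1$ independent of $K$. Set $v_{s_r}(\lambda)=\alpha_r/\pi_{s_r}(d)$, and set all other entries to zero. This gives the bound on the size.

By (12) and (13), the expansion of $\sum_s\pi_{t+s}(d)v_s(\lambda)$ agrees with $e^{it\lambda}=\sum_k\binom tk(e^{i\lambda}-1)^k$ in all terms with $k\le p$. For $t\le n$ and $k>p$,

$$\binom tk\frac{|(d+1)_k|}{(s_r+1)_k}\le C\Big(\frac2K\Big)^k,\qquad\binom tk|\lambda|^k\le\frac{(p/K)^k}{k!}\le\Big(\frac eK\Big)^k.$$

The error is therefore at most $\sum_{k>p}\{CC_1^p(2/K)^k+(e/K)^k\}$. For $K$ large enough, this is at most $e^{-p}$ for every $p\ge1$. ∎
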